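# SHARP BROADCAST BOUNDS FOR OPTIMAL CONSENSUS OF TORQUE-LIMITED EULER–LAGRANGIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

This paper determines how many broadcasts a network of Euler–Lagrangian (EL) agents needs in order to gather at the minimizer of a sum of strongly convex costs. The agents are fully actuated, have a fixed number $m\ge2$ of degrees of freedom, and obey torque and speed limits. Each senses its own cost without noise, but only at its current position. For Lipschitz gradients, unrestricted messages and every sufficiently large deadline $T$, the worst-case number of broadcasts that is necessary and sufficient for accuracy $\varepsilon$ is

$$\frac{g}{\ln\rho}\,\ln\Big(1+\frac{\ln(1/\varepsilon)}{\ln T}\Big)+O(1),\qquad \rho=\frac{2m-1}{2m-2},$$

where $g$ is a combinatorial constant of the connected undirected graph. The lower bound covers arbitrary triggering rules, including randomized ones. At a fixed broadcast rate the best convergence is doubly exponential, and finite-time convergence on all instances forces Zeno behavior. The sharp order for smoother costs and the effect of a limited packet size are also obtained.

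*Keywords:* optimal consensus, Euler–Lagrangian system, event-triggered control, communication complexity, Zeno behavior

*Classification:* 93A16, 93C65, 90C25, 68Q11

## 1. INTRODUCTION

In optimal consensus, a group of agents must agree on the minimizer of the sum of their local costs. When the agents are robots, as in source seeking, the decision variable is a physical position, and a gradient can be measured only where the robot is. For EL agents with continuous communication, exponentially convergent and adaptive designs were given in [17, 18], and measured gradients were treated in [13]. Convergence in a prescribed time with measured gradients was obtained in [19].

Event-triggered control aims to reduce the communication that such designs require [4, 8]. Wang, Deng, Ma and Du [16] developed it for optimal consensus of EL agents, and proved global exponential convergence without Zeno behavior. Exponential convergence with a positive dwell time gives accuracy $\varepsilon$ after $O(\ln(1/\varepsilon))$ broadcasts. This leaves open how many broadcasts are actually needed, and how the answer depends on the mechanics of the agents.

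Existing lower bounds do not answer this question. The logarithmic round bounds in [2, 14] concern restricted classes of algorithms, in a dimension that is infinite or grows with the number of rounds. The bounds in [1, 15] count bits, and [3] relates rounds to bits for linear programs in fixed dimension. In these works an agent may evaluate its own data anywhere. A robot has to travel in order to learn its cost, and it needs its neighbors to tell it where to look.

The objective of this paper is to find the resulting trade-off between broadcasts, time and accuracy. For a fixed network with $m\ge2$, bounded torque and speed, and noise-free local sensing, the contributions are as follows.

1. With unrestricted messages, the minimax error after $N$ broadcasts and time $T$ is determined, with the exact exponent of $T$ for every $N$. This gives the optimal number of broadcasts up to an additive constant. For fixed $T$, it grows like $\ln\ln(1/\varepsilon)$.
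2. With unrestricted messages, the best convergence at a given broadcast rate is doubly exponential, with an explicit optimal constant. No protocol reaches the optimum on every instance in finite time with finitely many broadcasts.
3. For Lipschitz gradients, a fixed deadline and packets of $B\ge\ln(1/\varepsilon)$ bits, the optimal number of broadcasts is determined up to a constant factor. Its leading constant is determined when $B$ exceeds every power of $\ln(1/\varepsilon)$.

Several ideas are borrowed. Doubly logarithmic numbers of rounds occur in batched statistical problems [5, 12], and nested families of hard convex functions are used in [5]. The counters of Section 2.2 describe a repeated form of gossiping [7]. The packet bound is a pointer-chasing argument [10], and it uses a simple form of the density-restoring partitions of [6, 9]. To our knowledge, the order imposed by inertia and the matching bounds for asynchronous protocols on arbitrary graphs are new.

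The rest of the paper is arranged as follows. Section 2 sets up the problem. Section 3 presents the protocol, the theorems and their proofs. Section 4 evaluates the bounds in an example, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and balls are closed. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $m$ and on the data in Assumptions 2.2 and 2.3, but not on $N,T,B,\varepsilon$ or the level $\ell$.

## 2. PRELIMINARIES AND FORMULATION

### 2.1. Convex analysis

A differentiable function $f:\mathbb R^m\to\mathbb R$ is $\omega$-strongly convex if $(\nabla f(x)-\nabla f(y))^T(x-y)\ge\omega\|x-y\|^2$ for all $x,y$. It then has a unique minimizer $x^*$, and

$$\|x-x^*\|\le\|\nabla f(x)\|/\omega. \tag{1}$$

### 2.2. Graph theory

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,n\}$, with $n\ge2$. A *schedule* is a sequence of vertices, read as the order in which agents broadcast. We attach counters $d_{ij}$ to it. Initially $d_{ij}=0$ for $i\ne j$, and at all times

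$$d_{ii}=1+\min_{j\ne i}d_{ij}. \tag{2}$$

When $p$ broadcasts, each neighbor $i$ replaces $d_{ij}$ by $\max\{d_{ij},d_{pj}\}$ for every $j\neq i$.

Informally, $d_{ij}$ counts the reports of agent $j$ held by agent $i$. An agent can prepare a new report once it holds the previous report of everyone else.

The *depth* is $d=\min_{i\ne j}d_{ij}$. Let $L(N)$ be the largest depth reached by a schedule of length $N$.

**Lemma 2.1.**

(a) Counters never decrease, and $d_{ij}\le d_{jj}\le d+2$.

(b) $L(N+N')\ge L(N)+L(N')$ and $L(2n-2)\ge1$. The limit $g=\lim N/L(N)$ exists, and

$$N/g-2\le L(N)\le N/g. \tag{3}$$

(c) $n-1\le g\le2n-2$, and $g=n-1$ if $\mathcal G$ has a Hamiltonian path.

*Proof.* (a) Monotonicity and $d_{ij}\le d_{jj}$ follow by induction. Choose a row $i$ in which the depth is attained. Then $d_{ii}=d+1$, and $d_{jj}\le1+d_{ji}\le d+2$ for $j\ne i$.

(b) Passing up a spanning tree and then down it gives depth at least one with at most $2n-2$ broadcasts. The update is monotone and commutes with adding a constant to all counters. By (a), concatenating schedules of depths $d$ and $d'$ therefore gives a depth between $d+d'$ and $d+d'+2$. Thus $L$ is superadditive and $L+2$ is subadditive. Fekete's lemma gives the limit and (3).

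(c) The upper bound follows from (b). Let $k_\ell$ be the number of broadcasts after which some diagonal counter first reaches $\ell+1$. For $d_{ii}$ to reach $\ell+2$, every $j\ne i$ must broadcast with $d_{jj}\ge\ell+1$. Hence $k_{\ell+1}\ge k_\ell+n-1$, and $g\ge n-1$.

Along a Hamiltonian path $1,\dots,n$, alternate the sweeps $1,\dots,n-1$ and $n,\dots,2$. By induction, in sweep $\ell+1$ every sender has all counters at least $\ell$, and the last receiver ends with all counters at least $\ell+1$. So $\ell+1$ sweeps give depth at least $\ell$. □

### 2.3. Problem formulation

Agent $i$ has position $q_i\in\mathbb R^m$, $m\ge2$, and obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i,\qquad\|u_i\|\le\bar u,\quad\|\dot q_i\|\le\bar v. \tag{4}$$

As in [16], each agent knows its own model. The following bounds are standard for arms with revolute joints [11].

**Assumption 2.2.** The matrices $M_i$ and $M_i^{-1}$ are bounded, $\|C_i(q,v)\|\le k_C\|v\|$, $\sup_q\|G_i(q)\|<\bar u$, and $\bar v>0$.

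Two consequences will be used.

- **(M1)** Every motion allowed by (4) satisfies $\|\ddot q_i\|\le A$ for a constant $A$.
- **(M2)** A straight move from rest to rest, of length at most $\sigma\le4\sqrt m$, can be made in time $C\sqrt\sigma$ with speed at most $C\sqrt\sigma$.

For (M2), rescale a fixed smooth profile and compute the torque from (4).

**Assumption 2.3.** The graph $\mathcal G$ is undirected and connected. Constants $0<\omega<\theta$, $H>0$ and an integer $s\ge1$ are given. Each cost $f_i$ is $\omega$-strongly convex with a $\theta$-Lipschitz gradient. If $s\ge2$, its derivative of order $s$ exists and is $H$-Lipschitz.

The setting of [16] is $s=1$. Let $x^*$ minimize $f=\sum_if_i$. The class $\mathcal F_s$ consists of the instances $(f_1,\dots,f_n)$ with $x^*\in Q_0=[-1,1]^m$. The agents start at rest at given points of $Q_0$.

**Definition 2.4.** The *record* of an agent is the ordered list of broadcasts that it has sent or received, with their senders, times and contents. A *protocol* assigns a *plan* to each agent, record and local cost. A plan consists of a motion on $[0,\infty)$ satisfying (4), together with the time and content of the agent's next broadcast, if any. That time is not earlier than the last entry of the record. We require:

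- **(P1) Causality.** Appending an entry with time $t$ does not change the planned motion on $[0,t]$.
- **(P2) Local sensing.** Fix a record, and let $q_i$ be the motion planned with one cost. If a second cost agrees with it near $q_i([0,t])$, then the two plans agree up to time $t$. This means that the motions coincide on $[0,t]$, and that the next broadcasts coincide if either is due by time $t$.

In a *run*, the earliest planned broadcast takes place, with ties broken by label. It is appended to the records of the sender and its neighbors, and the procedure repeats. Plans may depend measurably on a shared random seed.

A protocol is *$B$-bit* if, for each seed and record, the next broadcast takes at most $2^B$ values as the cost varies. Here time and content are counted together, and "no broadcast" is one of the values.

Thus the agents may know the graph and the constants, share an exact clock, and draw conclusions from silence. Triggering schemes such as that of [16] are included as long as they respect (4). Let $Z(t)$ be the total number of broadcasts in $[0,t]$, and put

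$$e(t)=\max_i\big(\|q_i(t)-x^*\|+\|\dot q_i(t)\|\big).$$

**Definition 2.5.** A protocol *achieves* $(N,T,\varepsilon)$ if, on each instance in $\mathcal F_s$, it satisfies $Z(T)\le N$ and $e(T)\le\varepsilon$ with probability at least $2/3$. Let $E(N,T)$ be the infimum of the achievable $\varepsilon$, and $N_\infty(\varepsilon,T)$ the least achievable $N$. Let $N_B(\varepsilon,T)$ be the least $N$ achievable by a $B$-bit protocol.

## 3. MAIN RESULTS

Define

$$\rho=s\,\frac{2m-1}{2m-2},\qquad\alpha_\ell=\frac{s}{m-1}\cdot\frac{\rho^\ell-1}{\rho-1}.$$

Equivalently, $\alpha_0=0$ and $\alpha_{\ell+1}=s\big(\alpha_\ell+\frac{1+\alpha_\ell/2}{m-1}\big)$.

### 3.1. The scanning protocol

The protocol uses the fact that a small region can be crossed many times in a fixed time. Take $S\ge2$ and a cap $\bar a\in[1,\infty]$. With a constant $\kappa\ge1$ fixed in Lemma 3.1, set $w_0=1$ and

$$a_\ell=\min\big\{S^{(1+\alpha_\ell/2)/(m-1)},\bar a\big\},\quad h_\ell=\lceil4\kappa a_\ell\rceil,\quad w_{\ell+1}=(w_\ell/a_\ell)^s,\quad r_\ell=4^{-\ell}w_\ell. \tag{5}$$

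If $\bar a=\infty$, then $w_\ell=S^{-\alpha_\ell}$. Starting from $x_0=0$, the cubes $Q_\ell=x_\ell+[-r_\ell,r_\ell]^m$ are constructed as follows.

*Scanning.* Divide $Q_\ell$ into $h_\ell^m$ equal cells, and each cell into $s^m$ equal cubes, whose centers are called nodes. An agent travels along the $(sh_\ell)^{m-1}$ axis-parallel segments that carry the nodes. Its *report of level $\ell$* lists its gradient at the nodes, rounded coordinatewise to multiples of $(r_\ell/h_\ell)^s$.

*Updating.* Add the $n$ reports of level $\ell$. On each closed cell, interpolate the sum by a polynomial of degree less than $s$ in each variable. Let $x_{\ell+1}$ minimize the norm of the interpolant over all cells, with a fixed rule for ties.

*Broadcasting.* Follow a given schedule. Initially and after each broadcast, every agent $i$ completes its scans of the levels below $d_{ii}$, in increasing order. The next broadcast waits for these scans. The sender transmits all its reports, including relayed ones, of levels at least the current depth.

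By induction, agent $i$ holds the reports of agent $j$ of all levels below $d_{ij}$. By (2), it can compute every cube that it must scan. All durations can be fixed in advance, so the protocol is deterministic and time-triggered.

**Lemma 3.1.** For a suitable constant $\kappa$:

(a) $\|x_\ell-x^*\|\le r_\ell$ for all $\ell\ge1$.

(b) All scans of all agents together take time at most $CS$.

(c) If $s=1$ and $\bar a<\infty$, packets of $C\bar a^m\ln(2\bar a)$ bits suffice.

*Proof.* (a) Suppose $x^*\in Q_\ell$. The interpolation operator reproduces polynomials of total degree less than $s$, and its norm depends only on $s$ and $m$. By Taylor's formula, the interpolant differs from $\nabla f$ by at most $C(r_\ell/h_\ell)^s$ on each cell. Comparing $x_{\ell+1}$ with $x^*$ and using (1) gives

$$\|x_{\ell+1}-x^*\|\le\kappa(r_\ell/h_\ell)^s,$$

with $\kappa\ge1$ independent of $r_\ell$ and $h_\ell$. By (5), this is at most $r_{\ell+1}$. In particular, $x^*\in Q_{\ell+1}$.

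(b) We have $a_\ell^{m-1}\sqrt{w_\ell}\le S$. This follows from $w_\ell=S^{-\alpha_\ell}$ up to and including the first capped level. After that, $a_\ell$ is constant and $w_\ell$ does not increase. By (M2), reaching $Q_\ell$ from $Q_{\ell-1}$ takes time $C2^{-\ell}$, and scanning it takes time $Ch_\ell^{m-1}\sqrt{r_\ell}\le CS2^{-\ell}$. Sum over levels and agents.

(c) By Lemma 2.1(a), a packet contains at most $2n$ reports. Since $\|\nabla f\|\le Cr_\ell$ on $Q_\ell$, each coordinate of the summed report is an integer of size at most $Ch_\ell$, in units of $r_\ell/h_\ell$. It suffices to send each entry modulo an integer of order $h_\ell$. □

### 3.2. Statements

Assumptions 2.2 and 2.3 are in force, $n,m\ge2$, and $T_0$ is a sufficiently large constant.

**Theorem 3.2.** For all $N\ge0$ and $T\ge T_0$,

$$c\,(CT)^{-\alpha_{L(N)}}\le E(N,T)\le C\,(cT)^{-\alpha_{L(N)}}. \tag{6}$$

Consequently, uniformly in $T\ge T_0$ and $0<\varepsilon\le1$,

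$$N_\infty(\varepsilon,T)=\frac g{\ln\rho}\,\ln\Big(1+\frac{\ln(1/\varepsilon)}{\ln T}\Big)+O(1). \tag{7}$$

The upper bounds are attained by the scanning protocol, with consecutive broadcasts at least $T/(4N)$ apart.

**Theorem 3.3.** Let messages be unrestricted, and let $\nu>0$.

(a) There is a protocol with consecutive broadcasts at least $1/\nu$ apart such that, on every instance in $\mathcal F_s$,

$$e(t)\le\exp\big(-\rho^{(\nu/g-o(1))t}\big)\quad\text{as }t\to\infty.$$

(b) There is a probability distribution on $\mathcal F_s$ with the following property. For every protocol, almost surely there is a finite $\Theta$ such that

$$e(t)\ge\exp\big(-\Theta(1+t)^{\log_2\rho}\rho^{Z(t)/g}\big)\quad\text{whenever }Z(t)<\infty. \tag{8}$$

Hence the constant $\nu/g$ in (a) is optimal among protocols with $Z(t)\le\nu t+o(t)$. Moreover, almost surely the optimum is not reached in finite time with finitely many broadcasts.

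**Theorem 3.4.** Let $s=1$ and fix $T\ge T_0$. Put $\Lambda=\ln(1/\varepsilon)$, and let $B=B(\varepsilon)\ge\Lambda$. As $\varepsilon\to0$,

$$(1-o(1))\,g\Big(\frac{\ln\Lambda}{\ln\rho}+\frac{m\Lambda}{\ln B+(n+1)\ln\Lambda}\Big)\le N_B(\varepsilon,T)\le(1+o(1))\,g\Big(\frac{\ln\Lambda}{\ln\rho}+\frac{m\Lambda}{\ln B}\Big). \tag{9}$$

The two sides differ by a factor of at most $n+2+o(1)$. They are asymptotically equal if $\ln B/\ln\Lambda\to\infty$.

### 3.3. Proofs of the upper bounds

*Theorem 3.2.* Take $\bar a=\infty$ and $S=cT$, so that the scans take time at most $T/2$. Use a schedule of length $N$ and depth $L=L(N)$, with a pause of $T/(4N)$ before each broadcast. Every agent can then compute $x_L$ and come to rest there in the remaining time. The error is at most $\sqrt m\,r_L\le\sqrt m\,(cT)^{-\alpha_L}$.

*Theorem 3.3(a).* Take $S=2$ and $\bar a=\infty$, and pause for $1/\nu$ before each broadcast. Concatenate optimal schedules of lengths $1,2,3,\dots$. By (3), the depth after $k$ broadcasts is at least $k/g-O(\sqrt k)$.

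The total scanning time is finite. So by time $t$ every agent has scanned some level $d\ge\nu t/g-o(t)$, common to all of them. All later moves join points of cubes $Q_\ell$ with $\ell\ge d$, and these cubes contain $x^*$. By (M2), $e(t)\le C\sqrt{r_d}\le C2^{-\alpha_d/2}$.

*Theorem 3.4.* Proceed as for Theorem 3.2, with $\bar a=c(B/\ln B)^{1/m}$. The packets fit by Lemma 3.1(c). For $s=1$ we have $1+\alpha_\ell/2=\rho^\ell$, so

$$\ln(1/r_L)\ge\sum_{\ell<L}\min\Big\{\frac{\rho^\ell\ln S}{m-1},\ \ln\bar a\Big\}.$$

The first entry of the minimum exceeds $\Lambda$ once $\ell\ge\log_\rho\Lambda+C$. Thus depth $\log_\rho\Lambda+\Lambda/\ln\bar a+O(1)$ suffices. Now use (3) and $\ln\bar a=(1-o(1))(\ln B)/m$. □

### 3.4. Information flow in an arbitrary run

The lower bounds must allow both the order of the broadcasts and silence to carry information. The next two lemmas handle this.

*Stage $k$* is the closed time interval between broadcasts $k$ and $k+1$, and the records at this stage are those after broadcast $k$. Stage $0$ starts at time $0$. If the run is stopped at time $t$, its last stage ends at $t$.

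Suppose that a relation "agent $p$ has *touched level* $\ell$ by stage $k$" is given, and that it stays true once it is true. Two such relations will be used below. For a pair $(j,\ell)$ we make the following recursive definitions.

- Agent $p$ is *$(j,\ell)$-clean* at stage $k$ if its record contains only clean broadcasts and it has not touched its forbidden level. The forbidden level is $\ell$ for $p=j$, and $\ell+1$ for $p\ne j$.
- Broadcast $k+1$ is clean if its sender is clean at stage $k$.
- A *$(j,\ell)$-leak* occurs at stage $k$ if some $i\ne j$ has touched level $\ell+1$ although its record contains only clean broadcasts.

Cleanliness, once lost, is never regained. Put $K_\ell=2n(\ell+2)$. By Lemma 2.1(b), $L(K_\ell)\ge\ell+2$. In particular, $N<K_{L(N)}$.

**Lemma 3.5.** Consider a run up to stage $N$. Suppose that, for all $j$ and all $\ell\ge\ell_0$, no $(j,\ell)$-leak occurs at a stage $k<K_\ell$. Let $D\ge\ell_0+L(N)$. Then at stage $N$ some agent $i$ is $(j,D)$-clean for some $j\ne i$, and no agent has touched level $D+2$.

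*Proof.* Run the counters along the actual order of broadcasts, with two changes. The off-diagonal counters start at $\ell_0$. Immediately after broadcast $K_\ell$, those below $\ell+1$ are raised to $\ell+1$. Rule (2) is kept, and Lemma 2.1(a) remains valid.

The final depth is at most $\ell_0+L(N)$. This is clear if no raise changes a counter. Otherwise, let the last effective raise follow broadcast $K_\ell$. Just before it the depth is at most $\ell$, so just after it all off-diagonal counters are at most $\ell+2$. The final depth is then at most

$$\ell+2+L(N-K_\ell)\le L(K_\ell)+L(N-K_\ell)\le L(N).$$

We show by induction on $k$ that *if $d_{ij}\le\ell$ at stage $k$, then $i$ is $(j,\ell)$-clean at stage $k$.* The older entries of the record of $i$ are clean because counters do not decrease. If broadcast $k$ is in that record and has sender $p$, then $d_{pj}\le\ell$ at stage $k-1$. This follows from the update rule if $i\ne j$, and from $d_{pj}\le d_{jj}$ if $i=j$. Hence the whole record is clean.

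If $i\ne j$, then $d_{ij}\le\ell$ forces $\ell\ge\ell_0$ and $k<K_\ell$. There is no leak, so $i$ is clean. If $i=j$, then $d_{jp}\le\ell-1$ for some $p\ne j$. By the case just proved, $j$ is $(p,\ell-1)$-clean, so it has not touched level $\ell$. This completes the induction.

At stage $N$, some off-diagonal counter is at most $D$ and all diagonal counters are at most $D+2$. Both conclusions follow. □

For $\pi\in\{0,1,\dots\}^n$, the *$\pi$-run* is the run in which each agent $p$ is barred from broadcasting once it has made $\pi_p$ broadcasts.

**Lemma 3.6.** Fix $(j,\ell)$ and a stage $k$. Let $\pi_p$ be the number of clean broadcasts of $p$ among the first $k$ broadcasts. Let $\bar f_1,\dots,\bar f_n$ be costs with the following property: whenever $p$ is clean at a stage before $k$, its plans with $f_p$ and with $\bar f_p$ agree up to the end of that stage.

Then the $\pi$-run with the costs $\bar f_p$ consists exactly of these clean broadcasts, in the same order. In particular, a record at stage $k$ that contains only clean broadcasts is that agent's final record in the $\pi$-run.

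*Proof.* Suppose that the $\pi$-run has reproduced the clean broadcasts so far, and that the next clean one is broadcast $k'+1$. An agent that is not yet barred still has a clean broadcast to make, so it is clean at stage $k'$. It therefore has the same record in both runs, and the same plan up to the end of stage $k'$. The actual sender is one of these agents and comes first among them. Hence the $\pi$-run makes the same broadcast. After the last clean broadcast, all agents are barred. □

### 3.5. The lower bounds imposed by motion

Inertia enters through the following estimate.

**Lemma 3.7.** Let $\|\ddot q\|\le A$ on $[0,T]$, where $T\ge1$, and let $0<\delta\le r\le1$. In any ball of radius $r$, the points within distance $\delta$ of $q([0,T])$ have volume at most $CT\sqrt r\,\delta^{m-1}$.

*Proof.* Let $z$ be the center. Only times with $\|q-z\|\le2r$ matter. Split $[0,T]$ into at most $2T/\sqrt r$ intervals of length at most $\sqrt r$. On each one, write $q=y+w$, where $y$ is affine, and $w$ starts at zero and has total variation at most $Ar$.

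The relevant times satisfy $\|y-z\|\le(2+A)r$. This condition defines a subinterval, on which $q$ has length at most $(4+3A)r$. The $\delta$-neighborhood of that arc is covered by $Cr/\delta$ balls of radius $2\delta$. Sum their volumes over the intervals. □

**The hard instance.** Let $\mu=(\omega+\theta)/2$. Fix a smooth function $\chi$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Put

$$\varphi_{z,R,\xi}(x)=n\mu\,\chi\Big(\frac{x-z}R\Big)\,\xi^T(x-z).$$

If $R\le1$ and $\|\xi\|\le bR^s$, the derivatives of orders $2,\dots,s+1$ are bounded by $Cb$. They vanish outside the shell $R/2<\|x-z\|<R$. Fix $0<b\le1/(8n)$ so that $Cb\le\min\{(\theta-\omega)/2,H\}$. Subtracting finitely many such functions with disjoint shells from $\mu\|x\|^2/2$ then gives a cost satisfying Assumption 2.3.

For $T\ge1$ and a large constant $\Gamma\ge4$, define

$$R_0=1,\qquad\beta_\ell=R_\ell^s,\qquad R_{\ell+1}=\Gamma^{-(\ell+1)}\beta_\ell\big(\sqrt{\beta_\ell}/T\big)^{1/(m-1)}. \tag{10}$$

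Taking logarithms gives

$$\ln(1/\beta_\ell)=\alpha_\ell\ln T+s\ln\Gamma\sum_{k=1}^\ell k\rho^{\ell-k}\le\alpha_\ell\ln(CT). \tag{11}$$

Let the vectors $\xi_{j,\ell}$ be independent and uniform on $\|\xi\|\le b\beta_\ell$. Put $z_0=0$ and $z_{\ell+1}=z_\ell+\sum_j\xi_{j,\ell}$. Let $U_\ell$ be the ball with center $z_\ell$ and radius $R_\ell$, and define

$$f_j(x)=\frac\mu2\|x\|^2-\sum_{\ell\ge0}\varphi_{z_\ell,R_\ell,\xi_{j,\ell}}(x). \tag{12}$$

The ball $U_{\ell+1}$ lies within distance $3R_\ell/8$ of $z_\ell$, so the shells are disjoint. The series converges in $C^s$, and hence Assumption 2.3 holds.

At $z_\infty=\lim z_\ell$ every term of the series is locally affine. Thus $\nabla f(z_\infty)=n\mu\big(z_\infty-\sum_{j,\ell}\xi_{j,\ell}\big)=0$, and

$$x^*=\sum_{j,\ell}\xi_{j,\ell},\qquad\|x^*-z_\ell\|\le R_\ell/2\quad\text{for all }\ell. \tag{13}$$

In particular, the instance belongs to $\mathcal F_s$.

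**Leaks are unlikely.** Fix a protocol. Say that an agent has touched level $\ell$ by stage $k$ if it has visited $U_\ell$ by the end of that stage.

For a pair $(j,\ell)$, form costs $\bar f_p$ from (12) by deleting the terms of index at least $\ell$ if $p=j$, and those of index at least $\ell+1$ if $p\ne j$. Each $\bar f_p$ agrees with $f_p$ outside the ball of the forbidden level of $p$. By (P2), Lemma 3.6 applies.

For $\pi\in\{0,\dots,K_\ell-1\}^n$, let $q_i^{j,\ell,\pi}$ be the last motion planned by agent $i$ in the $\pi$-run with these costs. Define two events:

- $\Omega_\ell$: for some $i,j,\pi$, the curve $q_i^{j,\ell,\pi}([0,2^\ell T])$ meets $U_{\ell+1}$.
- $\Omega'_\ell$: for some $i,j,\pi$, $\ \|q_i^{j,\ell,\pi}(T)-x^*\|\le\Gamma^{-(\ell+1)}\beta_\ell$.

The curve $q_i^{j,\ell,\pi}$ does not depend on $\xi_{j,\ell}$. Given the seed and all the other vectors, each of $z_{\ell+1}$ and $x^*$ is uniform in a ball of radius $b\beta_\ell$. By (M1), Lemma 3.7 and (10),

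$$\Pr(\Omega_\ell)\le CK_\ell^n\,\frac{2^\ell T\sqrt{\beta_\ell}\,R_{\ell+1}^{m-1}}{\beta_\ell^m}=CK_\ell^n2^\ell\,\Gamma^{-(\ell+1)(m-1)},\qquad\Pr(\Omega'_\ell)\le CK_\ell^n\,\Gamma^{-(\ell+1)m}.$$

Here $C$ does not depend on $\Gamma$. We can therefore fix $\Gamma$ so that, for all $\ell$,

$$\Pr(\Omega_\ell)\le2^{-\ell-4},\qquad\Pr(\Omega'_\ell)\le1/8. \tag{14}$$

Stop the run at a time $t\le2^\ell T$. *A $(j,\ell)$-leak at a stage $k<K_\ell$ implies $\Omega_\ell$.* Indeed, by Lemma 3.6 the record of the leaking agent $i$ is its final record in some $\pi$-run. If $q_i^{j,\ell,\pi}$ missed $U_{\ell+1}$ up to the end of stage $k$, then by (P1) and (P2) the actual motion would be the same curve. It would miss $U_{\ell+1}$ too.

*Proof of the lower bound in Theorem 3.2.* Put $D=L(N)$. By (14), with probability at least $3/4$ neither $\Omega'_D$ nor any $\Omega_\ell$ occurs. Suppose this is so, and that $Z(T)\le N$.

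Lemma 3.5 with $\ell_0=0$ gives $i\ne j$ such that $i$ is $(j,D)$-clean at the last stage. Since $N<K_D$, Lemma 3.6 and (P2) give $q_i(T)=q_i^{j,D,\pi}(T)$ for one of the vectors $\pi$ considered above. By (11) and $D\le C\alpha_D$,

$$e(T)>\Gamma^{-(D+1)}\beta_D\ge c\,(CT)^{-\alpha_D}.$$

At this accuracy the average success probability is at most $1/4$, so the protocol fails on some instance. This proves (6).

For $T\ge T_0$, (6) shows that $\rho^{L(N)}\ge c\,(1+\ln(1/\varepsilon)/\ln T)$ is necessary for accuracy $\varepsilon$, and that the same inequality with a larger constant is sufficient. Now (3) gives (7). □

*Proof of Theorem 3.3(b).* Use the instance with $T=1$. By (14) and the Borel–Cantelli lemma, almost surely there is $\ell_1$ such that no $\Omega_\ell$ with $\ell\ge\ell_1$ occurs.

Given $t$ with $Z(t)<\infty$, apply Lemma 3.5 with $\ell_0=\ell_1+\lceil\log_2(1+t)\rceil$ and $D=\ell_0+L(Z(t))$. Some agent has not visited $U_{D+1}$. By (13), $e(t)\ge R_{D+1}/2\ge\beta_{D+1}/2$. Then (11) and (3) give (8). □

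### 3.6. The lower bound imposed by packet size

**Lemma 3.8.** Let $s=1$, $T\ge1$, $B\ge1$ and $N=N_1+N_2$. If a $B$-bit protocol achieves $(N,T,\varepsilon)$, then

$$\ln\frac1\varepsilon\le C\rho^{N_1/g}\ln(CT)+\Big(\frac{N_2}g+1\Big)\frac{\ln B+(n+1)\ln(N+1)+C}m. \tag{15}$$

*Proof.* **Step 1: the first $N_1$ broadcasts.** Put $\lambda=L(N_1)+2$. Run the protocol on (12) until broadcast $N_1$ or time $T$, whichever comes first. By (14) and Lemma 3.5, with probability at least $7/8$ no agent visits $U_\lambda$.

By (P2), this event and this part of the run are unaffected by changing the costs inside $U_\lambda$. The event thus depends only on the seed and on the $\xi_{j,\ell}$ with $\ell<\lambda$. Fix values for which it holds, and delete from (12) all terms of index at least $\lambda$.

**Step 2: a tree of balls.** Put

$$D=L(N_2),\qquad J=\big\lceil(128n^2(N+1)^{n+1}B)^{1/m}\big\rceil,\qquad\eta=\frac b{J\sqrt m}.$$

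Build a tree of balls with root $U_\lambda$ and leaves in generation $D+1$. A ball $v$ with center $z_v$ and radius $R_v$ has children of radius $\eta R_v/3$, centered at $z_v+\eta R_vy$ for $y\in\{1,\dots,nJ\}^m$. The children are disjoint and lie within distance $R_v/4$ of $z_v$.

Agent $j$ receives a table $X_j=(X_{j,v})$ indexed by the non-leaf balls. All entries are independent and uniform in $\{1,\dots,J\}^m$. Subtract $\sum_v\varphi_{z_v,R_v,\eta R_vX_{j,v}}$ from its cost.

The *true path* starts at $v_0=U_\lambda$, and $v_{\ell+1}$ is the child of $v_\ell$ with index $y=\sum_jX_{j,v_\ell}$. As in (13), the instance lies in $\mathcal F_1$, and $x^*$ is the center of $v_{D+1}$.

If Step 1 ended at time $T$, then $e(T)\ge R_\lambda/2$. Otherwise the first $N_1$ broadcasts do not depend on the tables. In that case we regard them as part of the initial data, and count stages and broadcasts afresh.

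**Step 3: exposing entries.** For the analysis, attach to agent $p$ a set $\mathcal A_p$ of tables containing $X_p$, and a set $I_p$ of *exposed* balls. All tables in $\mathcal A_p$ agree on $I_p$. Initially $\mathcal A_p$ contains all tables and $I_p$ is empty. At stage $0$, and whenever the record of $p$ changes, do the following.

1. Keep only the tables that give the same planned broadcast as $X_p$.
2. While there are $v\notin I_p$ and $y$ such that a fraction $\sigma>8J^{-m}$ of $\mathcal A_p$ has entry $y$ at $v$, take the first such pair and ask whether $X_{p,v}=y$. Restrict $\mathcal A_p$ according to the answer. If the answer is yes, add $v$ to $I_p$.

The loop terminates, because each question shrinks $\mathcal A_p$ or enlarges $I_p$. The resulting state depends only on $X_p$ and the record. We now say that $p$ has touched level $\ell$ if $\ell\le D$ and $v_\ell\in I_p$.

Consider a $\pi$-run with $\sum_p\pi_p\le N_2$, and fix all tables except $X_p$. The sequence of broadcasts depends on $X_p$ only through the planned broadcasts of $p$. Hence, given the outcomes of the operations so far, $X_p$ is uniform on $\mathcal A_p$.

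Let $\zeta$ be the number of unexposed entries, and put

$$\Phi=\ln\frac{J^{m\zeta}}{|\mathcal A_p|}+|I_p|.$$

Initially $\Phi=0$, and always $\Phi\ge|I_p|$. Operation 1 has at most $2^B$ outcomes, so it raises $\Phi$ by at most $B$ in expectation. A question in operation 2 changes $\Phi$ in expectation by

$$-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)-\sigma\ln J^m+\sigma\le\sigma\big(2-\ln(\sigma J^m)\big)\le0.$$

Operation 1 is performed at most $N+1$ times. At the end of the $\pi$-run, therefore,

$$\mathbb E|I_p|\le(N+1)B. \tag{16}$$

**Step 4: leaks are unlikely.** Fix $j$ and $\pi$. Let $(\mathcal A^\circ,I^\circ)$ be the state of $j$ just before its $\pi_j$-th broadcast in the $\pi$-run. Use the initial state, before any operation, if $\pi_j=0$. Use the final state if that broadcast never occurs.

Call a ball a *candidate* if, for some $i\ne j$, it belongs to the final set $I_i$, or it is the leaf containing the position finally planned by $i$ for time $T$.

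Condition on the other tables and on the outcomes leading to $(\mathcal A^\circ,I^\circ)$. This determines all broadcasts of the $\pi$-run, and hence the candidates. The table $X_j$ is uniform on $\mathcal A^\circ$. A given ball with parent $v\notin I^\circ$ can lie on the true path for at most one value of $X_{j,v}$. This has conditional probability at most $8J^{-m}$.

By (16), the probability that, for some $j$ and $\pi$, a candidate with parent outside $I^\circ$ lies on the true path is at most

$$n(N+1)^n\cdot n\big((N+1)B+1\big)\cdot8J^{-m}\le1/8. \tag{17}$$

Suppose that a $(j,\ell)$-leak occurs at a stage $k\le N_2$. Apply Lemma 3.6 with unchanged costs. In the resulting $\pi$-run, $v_{\ell+1}$ is a candidate. Also $v_\ell\notin I^\circ$, since all broadcasts of $j$ in that run are clean. So outside the event in (17) there are no leaks.

If moreover $Z(T)\le N$, Lemma 3.5 gives $i\ne j$ such that $i$ is $(j,D)$-clean at time $T$. If $q_i(T)$ were in $v_{D+1}$, the same argument would make this leaf a candidate with parent outside $I^\circ$. Hence $e(T)\ge R_\lambda(\eta/3)^{D+1}$.

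In total, with probability at least $3/4$, either $Z(T)>N$ or this error bound holds. Thus $\varepsilon\ge R_\lambda(\eta/3)^{D+1}$, and (15) follows from (3) and (11). □

*Proof of the lower bound in Theorem 3.4.* Let $N=N_B(\varepsilon,T)$. The upper bound gives $N+1\le\Lambda$ for small $\varepsilon$. Put $N_1=\lfloor g\log_\rho(\Lambda/\ln\Lambda)\rfloor$. By (7), $N_2=N-N_1\ge0$ for small $\varepsilon$. The first term on the right of (15) is $o(\Lambda)$, so

$$\frac{N_2}g+1\ge(1-o(1))\frac{m\Lambda}{\ln B+(n+1)\ln\Lambda}.$$

Adding $N_1=(1-o(1))\,g\log_\rho\Lambda$ to $N_2$ gives (9). □

**Remark 3.9.** It is noted in [16] that EL agents are harder to handle than single integrators. The difference can now be measured. For single integrators with bounded speed and error measured in position, a move of length $\sigma$ takes time $C\sigma$, and the volume in Lemma 3.7 becomes $CT\delta^{m-1}$. Replacing the crossing time $\sqrt r$ by $r$ in (5) and (10) gives (7) with $\rho=sm/(m-1)$. Inertia thus halves the excess of $\rho$ over $s$. The masses, the torque limit and the condition number affect only $T_0$ and the $O(1)$ term of (7).

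**Remark 3.10.** The prior bound on $x^*$ is not needed in Theorem 3.3(a). The agents can first exchange their gradients at the origin, which bounds $\|x^*\|$ by (1). One sufficiently fine scan then gives a translate of $Q_0$ containing $x^*$. This adds only a finite delay.

**Remark 3.11.** Finite-time convergence with finitely many broadcasts is impossible in general even for $C^\infty$ costs. Take $\beta_\ell=R_\ell^{s+\ell}$ in (10). Then (12) converges in every $C^k$, and (14) and the bound $e(t)\ge R_{D+1}/2$ are unchanged. The condition $m\ge2$ is necessary. For $m=1$, each agent can read its whole gradient on $[-1,1]$, and $2n-2$ unrestricted broadcasts give the exact optimum.

## 4. EXAMPLE

Consider the five two-link arms of [16], with any positive torque and speed limits. They satisfy Assumption 2.2, with $m=2$ and $n=5$. On any graph with a Hamiltonian path, $g=4$.

On the complete graph, $L(N)=\lfloor(N-1)/4\rfloor$ for $N\ge1$. The cyclic schedule attains this value, since by induction the sender of broadcast $k$ has diagonal counter at least $1+\lfloor(k-1)/4\rfloor$. Conversely, depth $\ell\ge1$ requires all five agents to broadcast after broadcast $k_{\ell-1}\ge4(\ell-1)$.

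Theorem 3.2 gives the following orders for $E(N,T)$ on the complete graph as $T\to\infty$.

| Broadcasts $N$ | 0–4 | 5–8 | 9–12 | 13–16 | 17–20 |
|---|---|---|---|---|---|
| Lipschitz gradients ($\rho=3/2$) | $1$ | $T^{-1}$ | $T^{-5/2}$ | $T^{-19/4}$ | $T^{-65/8}$ |
| Lipschitz Hessians ($\rho=3$) | $1$ | $T^{-2}$ | $T^{-8}$ | $T^{-26}$ | $T^{-80}$ |

For a fixed deadline and Lipschitz gradients, the coefficient of $\ln\ln(1/\varepsilon)$ in the optimal number of broadcasts is $4/\ln(3/2)\approx9.87$. For single integrators it is $4/\ln2\approx5.77$.

If a packet holds only $B=\lceil\ln(1/\varepsilon)\rceil$ bits, comparable to one coordinate at the target accuracy, Theorem 3.4 shows that the optimal number is of order $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

## 5. CONCLUSIONS

The optimal trade-off between broadcasts, time and accuracy was determined for EL agents with bounded torque and speed that sense their costs along their own paths. With unrestricted messages, the graph sets the number of broadcasts per refinement, while inertia, dimension and smoothness set the order of each refinement. In the worst case, no triggering rule saves more than a constant number of broadcasts over a fixed timetable.

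The results assume exact measurements and no delays, and their constants depend on the dimension. The optimal protocol uses knowledge of the graph and exchanges tables of gradient samples, whereas the controller of [16] exchanges only positions and velocities. Noisy measurements and the exact constant for short packets remain open.
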